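# Nonconvex set intersection problems: How many projections does a global search need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projection onto a closed set reveals an open ball that misses the set. We ask how many projections are needed to find an approximate common point of closed sets in a known compact subset of the unit ball of $\mathbb R^n$, or to prove that this subset contains no common point. Suppose that some $N$ such balls, unknown to us, cover with margin $\epsilon$ every point that is not an approximate solution. We give a deterministic algorithm that uses
$$\exp\sqrt{(n+1)\ln(252/\epsilon)\ln(8N)}$$
projections per set, up to a factor polynomial in $n$, $N$ and $\ln(1/\epsilon)$. It needs no convexity, regularity or good starting point. Arithmetic between projections is not counted. For large $n$, $\epsilon\le n^{-441}$ and $1/\epsilon\le N\le\epsilon^{-n}$, the exponent is optimal up to an absolute constant. This holds even for randomized algorithms, and even when the sets are a polytope and a sphere.

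## 1. Introduction

Let $K_1,\dots,K_m$ be nonempty closed subsets of $\mathbb R^n$, and let $X$ be a known nonempty compact subset of the unit ball. We study the *Set Intersection Problem* (SIP) in the form
$$\text{(SIP):}\quad\text{Find }x\in K\cap X,\text{ where }K:=\bigcap_{l=1}^mK_l,\text{ or show that there is none.}\tag{1.1}$$
The sets $K_l$ are accessible only through projections. The set $X$ may be the whole ball, or it may express an explicit constraint such as a rank condition.

### 1.1. The local SIP

Near a solution, nonconvex projection methods are well understood. Lewis, Luke and Malick [LLM09] proved local linear convergence of alternating and averaged projections under regularity assumptions. Pang [Pan15] showed that the halfspaces generated by projections can be collected to accelerate convergence for super-regular sets. Charisopoulos and Davis [CD22] gave a superlinearly convergent method for sharp semismooth problems. All these results need a starting point close to $K$.

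### 1.2. The global SIP

Far from $K$, the halfspace generated by a projection may cut off every solution. What stays valid is that the open ball with center $c$ and radius $d(c,K_l)$ misses $K_l$. Avoiding these balls is suggested as a heuristic in [Pan15, Section 7]. Spherical cuts have also been used for weakly convex constraints [BBPR].

No method is fast on all instances. Even deciding approximately whether a convex body reaches a sphere takes exponentially many oracle calls [BGK+01]. Yet on many instances a few well chosen balls exclude everything except the approximate solutions. We would like one algorithm that profits from such balls whenever they exist.

For Lipschitz optimization, the corresponding question has a positive answer. A single algorithm is nearly optimal on every instance, up to a factor exponential in the dimension, provided that the known Lipschitz bound is not tight [HJL91, BCG21, Zha26]. That theory does not settle our problem, because a projection from a distant point can exclude almost a whole halfspace. Worst-case oracle bounds for a convex set against a known nonconvex set are studied in [BO17, Bas21].

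### 1.3. Contributions of this paper

We call a family of such balls a *certificate* (Definition 2.2). Every correct proof of infeasibility by projections produces a covering by balls (Proposition 2.3). The size $N$ of a certificate is therefore a benchmark even for algorithms tailored to the instance.

In Section 3, we show that an instance with a certificate of size $N$ and margin $\epsilon$ can be solved with
$$m\cdot\operatorname{poly}\big(n,N,\ln(1/\epsilon)\big)\cdot\exp\sqrt{(n+1)\ln(252/\epsilon)\ln(8N)}\tag{1.2}$$
projections, without knowing the certificate or $N$. The sets are only assumed to be closed. A grid search needs about $\epsilon^{-n}$ projections. So the exponent in (1.2) is essentially the geometric mean of the exponents for verifying a certificate and for searching exhaustively. If $N$ and $1/\epsilon$ are polynomial in $n$, the bound is $m\exp(O(\sqrt n\ln n))$.

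In Section 4, we take $X$ to be a set of rank one matrices. We show that the coefficient $1$ in front of the square root in (1.2) cannot be lowered below $1/2$ for deterministic algorithms. We also show that near optimality on every instance is impossible, already in dimension $15$.

In Section 5, we take $X$ to be the unit ball and allow randomization. Together with (1.2), the result shows that for two sets the logarithm of the optimal number of projections is
$$\Theta\Big(\sqrt{n\,\ln(1/\epsilon)\,\ln N}\Big)\tag{1.3}$$
whenever $n\ge3136$, $\epsilon\le n^{-441}$ and $1/\epsilon\le N\le\epsilon^{-n}$. Here the worst case is taken over the instances and the tolerance for approximate solutions. We have not optimized the numerical constants.

We count projections only. The computation between projections may be exponential in $n$.

The closest earlier work in technique is that of Patel and Vempala [PV26]. They learn an intersection of $k$ halfspaces with margin $\rho$ in time $\exp(O(\sqrt{n\log(1/\rho)\log k}))$, up to polynomial factors. The counting step in Lemma 3.3 is their idea: a hypothesis that fits a few random points is unlikely to fit only a tiny fraction of all points. The lower bounds known for their problem concern statistical queries or are conditional, and they match up to logarithmic factors in the exponent. Here the idea is carried over to projections onto arbitrary closed sets. Our lower bound is unconditional and matches the logarithmic factors as well.

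We also use the paraboloid lifting [ES86], dependent random choice [FS11], and elimination by centerpoints, as in [BO17].

### 1.4. Notation

The closed unit ball is $\mathbb B$, and $P_C(x)$ is the set of points of $C$ nearest to $x$. We set
$$f(x):=\max_{1\le l\le m}d(x,K_l).$$
For an open ball $D$ with center $c$ and radius $r$, the *clearance* of $x$ is
$$g_D(x):=\max\{0,\,r-\|x-c\|\}.$$
The empty set counts as a ball, with clearance $0$. An *$\eta$-net* of a set is a maximal $\eta$-separated subset. By comparing volumes, it has at most $(1+2R/\eta)^n$ points for a subset of $R\mathbb B$, and at most $2n(1+2/\eta)^{n-1}$ points for the unit sphere.

## 2. Preliminaries

**Definition 2.1.** (The global problem) Fix a tolerance $\theta>0$. A *$\theta$-solution* is a point $x\in X$ with $f(x)\le\theta$. In one *projection*, an algorithm chooses $c\in\mathbb R^n$ and an index $l$, and receives an arbitrary point of $P_{K_l}(c)$. The algorithm *succeeds* if it returns a $\theta$-solution or truthfully declares that $K\cap X=\emptyset$. It is *correct* if it never gives a wrong answer, for any closed sets and any choice of nearest points.

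**Definition 2.2.** (Certificates) Let $\epsilon\in(0,1]$. Pairs $(c_i,l_i)$, $i=1,\dots,N$, form a *certificate of size $N\ge1$ and margin $\epsilon$* if every $x\in X$ with $f(x)>\theta$ satisfies
$$\|x-c_i\|+\epsilon\le d(c_i,K_{l_i})\quad\text{for some }i.\tag{2.1}$$

If $\theta\ge2\epsilon$, an $\epsilon$-net of $\{x\in X:f(x)>\theta\}$ gives a certificate of size at most $(3/\epsilon)^n$. The next result explains why certificates are the right benchmark.

**Proposition 2.3.** (Proofs of infeasibility are coverings) *Suppose a correct deterministic algorithm declares that $K\cap X=\emptyset$ after the projections $(c_i,l_i)$. Then the open balls with centers $c_i$ and radii $d(c_i,K_{l_i})$ cover $X$.*

*Proof.* If some $x\in X$ is not covered, add it to every $K_l$. All the answers received are still nearest points, but the declaration is now false. ∎

In particular, suppose some correct algorithm shows in $N$ projections that the enlarged sets $K_l+\epsilon\mathbb B$ have no common point in $X$. Then the original instance has a certificate of size $N$ and margin $\epsilon$.

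Valid halfspaces can also be used in certificates.

**Proposition 2.4.** (Halfspaces as balls) *Suppose $K_l\subset\{x:\langle w,x\rangle\le\beta\}$, where $\|w\|=1$. Let $c=(1+1/\epsilon)w$. Then $\|x-c\|+\epsilon\le d(c,K_l)$ for all $x\in\mathbb B$ with $\langle w,x\rangle\ge\beta+2\epsilon$.*

*Proof.* Let $R=1+1/\epsilon$, so that $d(c,K_l)\ge R-\beta$. We have $\|x-c\|^2\le(R-\langle w,x\rangle)^2+1$ and $R-\langle w,x\rangle\ge1/\epsilon$. Hence $\|x-c\|\le R-\langle w,x\rangle+\epsilon/2$. ∎

**Remark 2.5.** (Lifting) We identify $b=(c,\alpha)\in\mathbb R^{n+1}$ with the open ball
$$D(b):=\{x:\|x\|^2-2\langle c,x\rangle<\alpha\}.$$
For fixed $x$, the set $\{b:x\in D(b)\}$ is an open halfspace. For $t>0$, the inequality $g_{D(b)}(z)\ge t$ says that $D(b)$ contains the open ball of radius $t$ about $z$. So $\{b:g_{D(b)}(z)\ge t\}$ is convex, and it is closed by continuity.

We use Helly's theorem and the following consequence of it [Mat02, Chapter 1].

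**Theorem 2.6.** (Centerpoints) *For every nonempty finite $W\subset\mathbb R^k$, there is a point $b\in\operatorname{conv}W$ such that each open or closed halfspace containing $b$ contains at least $|W|/(k+1)$ points of $W$.*

Finally, we need a finite family of balls that approximates every ball from the inside, including balls with distant centers.

**Lemma 2.7.** (A dictionary of balls) *Let $0<\gamma\le1/4$. There is a family $\mathcal D$ of at most $(63/\gamma)^{n+1}$ open balls such that every open ball $D$ contains some $D'\in\mathcal D$ with*
$$g_{D'}(x)\ge\min\{g_D(x),1\}-\gamma\quad\text{for all }x\in\mathbb B.$$

*Proof.* Let $\eta=\gamma/9$. Let $\Gamma$ consist of an $\eta$-net of $2\mathbb B$ together with the points $w'/\kappa'$, where $w'$ runs over an $\eta$-net of the unit sphere and $\kappa'\in\eta\mathbb Z\cap(0,1]$. Then
$$|\Gamma|\le(5/\eta)^n+2n3^{n-1}\eta^{-n}\le2(5/\eta)^n.$$

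**Claim:** For each $c\in\mathbb R^n$ there is $c'\in\Gamma$ such that $\|c-c'\|+\|x-c'\|\le\|x-c\|+8\eta$ for all $x\in\mathbb B$.

This is clear if $\|c\|\le2$. Otherwise, write $c=w/\kappa$ with $\|w\|=1$ and $0<\kappa<1/2$. Choose $c'=w'/\kappa'$ with $\|w-w'\|\le\eta$ and $\eta\le\kappa'-\kappa\le2\eta$. The identity
$$\|c-c'\|^2=(\|c\|-\|c'\|)^2+\|c\|\|c'\|\|w-w'\|^2$$
gives
$$\|c-c'\|\le\|c\|-\|c'\|+\frac{\eta^2}{2(\kappa'-\kappa)}\le\|c\|-\|c'\|+\frac\eta2.$$
Next,
$$\|x-c\|-\|c\|=\frac{\kappa\|x\|^2-2\langle w,x\rangle}{1+\|w-\kappa x\|}.$$
This fraction has absolute value at most $1$, and its denominator is at least $1$. Passing to $(w',\kappa')$ changes the numerator by at most $4\eta$ and the denominator by at most $3\eta$. So the fraction changes by at most $7\eta$, and the claim follows.

Let $\mathcal D$ consist of the empty set and the balls with center $c'\in\Gamma$ and positive radius $\|c'\|+j\eta$, where $j\in\mathbb Z$ and $-1\le j\eta\le2$. Then $|\mathcal D|\le1+(4/\eta)|\Gamma|\le(7/\eta)^{n+1}$.

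Given $D$ with center $c$ and radius $r$, take $c'$ from the claim. Let $r'$ be the largest number of the form $\|c'\|+j\eta$ not exceeding $\min\{r-\|c-c'\|,\ \|c'\|+2\}$. The ball with center $c'$ and radius $r'$ lies in $D$, and
$$r'-\|x-c'\|\ge\min\{r-\|x-c\|,1\}-9\eta\quad\text{for all }x\in\mathbb B.$$
If $r'\le0$ or $j\eta<-1$, the left side is nonpositive on $\mathbb B$, and we take $D'=\emptyset$. Otherwise this ball belongs to $\mathcal D$. ∎

## 3. A global algorithm for arbitrary closed sets

Throughout this section, set
$$\gamma:=\epsilon/4,\qquad\Lambda:=(n+1)\ln(252/\epsilon)\ge11.$$
Let $\mathcal D$ be the dictionary of Lemma 2.7, and let $Z$ be a $\gamma$-net of $X$. Both have at most $e^\Lambda$ elements. We say that a ball $D$ *captures* a point $z$ if $g_D(z)\ge3\gamma$. For $0<\delta\le1/4$, define
$$E(\delta):=\min\Big\{\exp\sqrt{\Lambda\ln(1/\delta)},\ \delta^{-2n-1}\Big\},\qquad s(\delta):=\frac{\delta}{2(n+2)E(\delta)}.\tag{3.1}$$

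The algorithm keeps a set $U$ of points not yet excluded and a set $V$ of balls not yet refuted. It projects the center of a ball $D$ with two properties:
$$\text{each point of }D\text{ lies in at least }s(\delta)|V|\text{ members of }V,\tag{3.2a}$$
$$g_D(z)\ge2\gamma\text{ for at least }s(\delta)|U|\text{ points }z\in U.\tag{3.2b}$$
Whatever the projection returns, one of $U$ and $V$ shrinks.

**Algorithm 3.1.** (Supporting balls) *Given $\epsilon$ and $\theta$, this algorithm seeks a $\theta$-solution or a proof that $K\cap X=\emptyset$.*

01 Set $U=Z$ and $M=1$.
02 While $U\ne\emptyset$
03 &emsp;Set $U_0=U$ and $\delta=1/(4M)$.
04 &emsp;Choose $S\subset U_0$ with $|S|\le2M\Lambda$ such that any $M$ members of $\mathcal D$ (repetitions allowed) that together capture all of $S$ also capture at least half of $U_0$.
05 &emsp;Evaluate $f$ on $S$. If a $\theta$-solution is found, return it.
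06 &emsp;For $l=1,\dots,m$
07 &emsp;&emsp;Let $V$ be the set of members of $\mathcal D$ that capture at least $2\delta|U_0|$ points of $U_0$.
08 &emsp;&emsp;While $V\neq\emptyset$ and $|U|>(1-\delta)|U_0|$
09 &emsp;&emsp;&emsp;Choose a ball $D$ satisfying (3.2). Project its center onto $K_l$ to get $y$.
10 &emsp;&emsp;&emsp;If $y\in D$, remove from $V$ every ball containing $y$.
11 &emsp;&emsp;&emsp;Otherwise, remove from $U$ every $z$ with $g_D(z)\ge2\gamma$.
12 &emsp;&emsp;end while
13 &emsp;end for
14 &emsp;If $|U|>(1-\delta)|U_0|$, double $M$.
15 end while
16 Declare that $K\cap X=\emptyset$.

**Remark 3.2.** (On line 04) Draw $\lfloor2M\Lambda\rfloor$ points independently and uniformly from $U_0$. An $M$-tuple of balls that captures less than half of $U_0$ captures the whole sample with probability at most $2^{-\lfloor2M\Lambda\rfloor}<e^{-M\Lambda}$. There are at most $e^{M\Lambda}$ tuples, so a suitable $S$ exists.

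The next lemma shows that line 09 can be carried out. The choices of $S$ and $D$ use only data known to the algorithm.

**Lemma 3.3.** (Selecting a ball) *Let $U\subset\mathbb B$ be finite and nonempty, and let $0<\delta\le1/4$. Let $V$ be a nonempty finite set of balls, each capturing at least $\delta|U|$ points of $U$. Then some ball $D$ satisfies (3.2).*

*Proof.* Regard $V$ as a subset of $\mathbb R^{n+1}$, as in Remark 2.5. Fix an integer $J\ge1$, to be chosen later, and let
$$\sigma=\frac{\delta^J}{2(n+2)}.$$
Let $F$ be the set of all $b$ such that each open halfspace containing $b$ contains at least $\sigma|V|$ members of $V$. Its complement is a union of open halfspaces, so $F$ is closed and convex. By Remark 2.5, if $b\in F$, then each point of $D(b)$ lies in at least $\sigma|V|$ members of $V$.

Draw $z_1,\dots,z_J$ independently and uniformly from $U$. Let $C_j$ be the closed convex set of all $b$ such that $D(b)$ captures $z_j$.

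**Claim:** With probability at least $\delta^J/2$, the set $F\cap C_1\cap\dots\cap C_J$ is nonempty.

Let $W=V\cap C_1\cap\dots\cap C_J$. The ratio $|W|/|V|$ is at most $1$ and has mean at least $\delta^J$. So it is at least $\delta^J/2$ with probability at least $\delta^J/2$. In that event, a centerpoint of $W$ lies in $F$, and it lies in each $C_j$ by convexity. This proves the claim.

We treat the two terms in the definition of $E(\delta)$ separately.

**Case 1:** $E(\delta)=\exp\sqrt{\Lambda\ln(1/\delta)}$. Take $J=\lceil\sqrt{\Lambda/\ln(1/\delta)}\,\rceil$. Then $\delta^J\ge\delta/E(\delta)$, so $\sigma\ge s(\delta)$. Also,
$$\tau:=\delta(4e^\Lambda)^{-1/J}\ge\frac{\delta}{4E(\delta)}\ge s(\delta).$$
Call $D'\in\mathcal D$ *light* if $g_{D'}\ge2\gamma$ at fewer than $\tau|U|$ points of $U$. The probability that some light ball has clearance at least $2\gamma$ at all of $z_1,\dots,z_J$ is at most $e^\Lambda\tau^J=\delta^J/4$.

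By the claim, there is an outcome in which this does not happen and some $b$ lies in $F\cap C_1\cap\dots\cap C_J$. Lemma 2.7 gives $D'\in\mathcal D$ inside $D(b)$ with $g_{D'}(z_j)\ge2\gamma$ for all $j$. So $D'$ is not light. Since $g_{D(b)}\ge g_{D'}$, the ball $D(b)$ satisfies (3.2).

**Case 2:** $E(\delta)=\delta^{-2n-1}$. We use a standard sample compression argument. Take $J=2n+2$, so that $\sigma=s(\delta)$, and let $\tau=\delta^2/8\ge s(\delta)$.

When $F\cap C_1\cap\dots\cap C_J$ is nonempty, let $b$ be its point of least norm. Apply Helly's theorem in $\mathbb R^{n+1}$ to the sets $F\cap C_j$ and $\{b':\|b'\|<\|b\|\}$. It shows that $b$ is also the point of least norm in $F\cap\bigcap_{j\in I}C_j$ for some $I$ with $|I|=n+1$.

For fixed $I$, the latter point is independent of the other $n+1$ samples. Hence the probability that $b$ exists and $D(b)$ captures fewer than $\tau|U|$ points is at most
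$$\binom{2n+2}{n+1}\tau^{n+1}\le(4\tau)^{n+1}\le\delta^J/4.$$
By the claim, some outcome gives a ball satisfying (3.2). ∎

We can now prove the upper bound.

**Theorem 3.4.** (Global convergence) *Let $K_1,\dots,K_m$ be nonempty closed sets. Algorithm 3.1 is correct. If a certificate of size $N$ and margin $\epsilon$ exists, the algorithm stops after at most*
$$200\,m(n+2)N^2\Lambda^2\,\min\Big\{\exp\sqrt{\Lambda\ln(8N)},\ (8N)^{2n+1}\Big\}\tag{3.3}$$
*projections, where $\Lambda=(n+1)\ln(252/\epsilon)$.*

*Proof.* At line 09, fewer than $\delta|U_0|$ points have been removed from $U_0$. Each member of $V$ thus still captures at least $\delta|U|$ points of $U$, and Lemma 3.3 applies.

At line 11, a point of $K_l$ nearest to the center of $D$ lies outside $D$, so $D\cap K_l=\emptyset$. Every point within $\gamma$ of a removed point is therefore outside $K$. Since $Z$ is a $\gamma$-net of $X$, the declaration in line 16 is true.

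Call one pass through lines 03–14 a *round*.

**Claim:** If $M\ge N$, then $M$ is not doubled.

By Lemma 2.7, there are $D_1,\dots,D_N\in\mathcal D$ with $D_i\cap K_{l_i}=\emptyset$ that together capture every $x\in X$ with $f(x)>\theta$. If the algorithm does not stop at line 05, these balls capture all of $S$. They then capture at least half of $U_0$, so some $D_i$ captures at least $|U_0|/(2M)=2\delta|U_0|$ points.

When $l=l_i$, this ball enters $V$ at line 07. It is never removed, because it contains no point of $K_l$. The inner loop can then end only with $|U|\le(1-\delta)|U_0|$. This proves the claim.

It follows that $M<2N$ throughout, so at most $N$ rounds double $M$. Every other completed round multiplies $|U|$ by at most $1-1/(8N)$. As $|Z|\le e^\Lambda$, the number of rounds is at most $8N\Lambda+N+2\le9N\Lambda$.

Write $s=s(\delta)$ and $E=E(1/(8N))$, so that $24\le1/s\le16(n+2)NE$. In one round:

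- Line 05 uses at most $4mN\Lambda$ projections.
- For each $l$, line 10 is executed at most $\Lambda/s+1$ times, since it multiplies $|V|$ by at most $1-s$.
- Line 11 is executed at most $1/(3s)+1$ times, since it removes at least $\frac34s|U_0|$ points and $\delta\le\frac14$.

A round therefore uses at most
$$m\big(4N\Lambda+(\Lambda+1)/s\big)\le20\,m(n+2)N\Lambda E$$
projections. Multiplying by $9N\Lambda$ gives (3.3). ∎

**Remark 3.5.** (Starting a local method) Suppose $K\cap X\ne\emptyset$, and a local method converges from a neighborhood of each point of $K\cap X$. By compactness, all $\theta$-solutions lie in these neighborhoods once $\theta$ is small enough. Theorem 3.4 then bounds the cost of finding a starting point. This cost does not depend on the final accuracy.

## 4. A lower bound for rank one constraints

We next show that the square root in (3.3) is needed for a convex constraint combined with a rank constraint. Identify the symmetric $q\times q$ matrices, under the trace inner product, with $\mathbb R^n$, where $n=q(q+1)/2$.

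**Theorem 4.1.** (Rank one constraints) *Let $q\ge2$, $X=\{vv^T:\|v\|=1\}$, $m=1$, $\epsilon\le1/4$ and $\theta=2\epsilon$. For every correct deterministic algorithm, there is a closed convex set $K_1$ that has a certificate of margin $\epsilon$ and size at most $2\epsilon^{-1/2}$, and on which the algorithm uses more than*
$$T:=\tfrac14\,\epsilon^{1/2}(4q\epsilon)^{-q/4}$$
*projections.*

*Proof.* If $W$ is positive definite and $v$ is uniform on the unit sphere of $\mathbb R^q$, then
$$\Pr[v^TWv\le t]\le t^{q/2}(\det W)^{-1/2}.\tag{4.1}$$
Indeed, the segments from $0$ to these vectors $v$ lie in the ellipsoid $\{x:x^TWx\le t\}$, and (4.1) compares volumes.

Let $\rho=2\sqrt{\epsilon/q}$, $s=(4q\epsilon)^{q/4}$ and $N=\lfloor2\epsilon^{-1/2}\rfloor$. Take unit vectors $u_1,\dots,u_N$ spaced at angles $\pi/N$ along a great circle, and apply a uniformly random rotation to them. Define the nonempty closed convex sets
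$$C=\{Y\succeq0:\det Y\ge\rho^q\},\qquad K_1=\{Y\in C:u_i^TYu_i\ge4\epsilon\text{ for all }i\}.$$
Every unit vector $v$ is orthogonal to some point of the circle. Hence $\langle u_i,v\rangle^2\le(\pi/(2N))^2<2\epsilon$ for some $i$. So there is no $\theta$-solution, and Proposition 2.4 gives a certificate of size $N$.

Run the algorithm on $C$ until it stops or has made $\lfloor T\rfloor$ projections. By (4.1), a fixed $Y\in C$ lies outside $K_1$ with probability at most $N(4\epsilon/\rho)^{q/2}=Ns$. Since $TNs\le1/2$, there is a rotation for which all the answers lie in $K_1$. As $K_1\subset C$, the run on $K_1$ begins in the same way.

Consider a projection of $c\notin C$ with answer $Y$. Then $\det Y=\rho^q$, and $c-Y$ is a positive multiple of $-Y^{-1}$. The ball revealed thus lies in $\{W:\langle Y^{-1},W\rangle<q\}$. By (4.1), it contains $vv^T$ with probability at most $(q\rho)^{q/2}=s$.

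Since $Ts<1$, the balls revealed do not cover $X$. By Proposition 2.3, the algorithm cannot have stopped. ∎

**Remark 4.2.** (Consequences) Fix $q$ and let $\epsilon\searrow0$. The lower bound has order $\epsilon^{-q/4+1/2}$. The factor $\exp\sqrt{\Lambda\ln(8N)}$ in (3.3) is $\epsilon^{-q/2+O(1)}$. Taking $q$ large shows that the coefficient of the square root in (1.2) cannot be less than $1/2$.

For $q=5$, that is, $n=15$, the lower bound has order $N^{3/2}$. An algorithm tailored to the instance needs only $N$ projections. So no correct deterministic algorithm is within a polylogarithmic factor of the best on every instance.

## 5. A matching lower bound for a polytope and a sphere

We now remove the explicit constraint, allow randomization, and cover a whole range of certificate sizes. The algorithm need not be correct on other instances, and it may be told that a solution exists.

**Theorem 5.1.** (Optimality of the exponent) *There is an absolute constant $c_0>0$ with the following property. Let $n\ge3136$, $X=\mathbb B$, $N\le\epsilon^{-n}$ and $\mu:=\min\{N,1/\epsilon\}\ge n^{441}$. Then there is $\theta\ge2\epsilon$ such that every randomized algorithm using at most*
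$$\exp\big(c_0\sqrt{n\,\ln\mu\,\ln N}\big)$$
*projections succeeds with probability less than $1/10$ on some instance in which*

1. *$K_1$ is a polytope, $K_2$ is the unit sphere, and $K_1\cap K_2$ is a single point, and*
2. *there is a certificate of margin $\epsilon$ and size at most $N$.*

We deduce this from the following construction.

**Proposition 5.2.** (A hidden vertex) *Let $a,q,n,p$ be integers with $q$ even, $1\le a\le q/28$ and $4q^2\le n\le p$. Let $X=\mathbb B$ and $\theta=p^{-34}$. Every randomized algorithm using at most $p^{aq/4}$ projections succeeds with probability less than $1/10$ on some instance that satisfies (1) and has a certificate of margin $p^{-73}$ and size at most $p^{441a^2}$.*

*Proof.* Let $h=q/2$, $s=p^{-ah}$ and $\mathcal G=\{1,\dots,p\}^{q\times a}$. An affine subspace of $\mathbb R^q$ of dimension at most $h$ contains at most $p^h$ points of $\{1,\dots,p\}^q$. So for $G$ uniform in $\mathcal G$ and any such subspaces $A_1,\dots,A_a$,
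$$\Pr[\text{column }j\text{ of }G\text{ lies in }A_j\text{ for all }j]\le s.\tag{5.1}$$

**Step 1: Encoding matrices on the sphere.** For an integer $0\le j\le p^3$, let
$$u(j)=\Big(j/p^3,\ \sqrt{1-j^2/p^6}\Big).$$
The matrices $G$ and $GG^T$ together have $t=qa+q^2\le n/2$ entries, all in $[1,p^3]$. Replace each entry $j$ by its *code* $u(j)/\sqrt t$, and append $n-2t$ zeros. This defines a unit vector $z(G)\in\mathbb R^n$. Distinct codes are at least $p^{-3.5}$ apart.

A *block* is the pair of coordinates of one entry, or one of the appended coordinates. A *scope* is either a single block, or the union of the blocks of $(GG^T)_{jk}$ and of rows $j$ and $k$ of $G$. There are at most $2n$ scopes, each with at most $6a$ coordinates. For a scope $I$, the norm $\rho_I$ of the restriction $z(G)_I$ does not depend on $G$.

**Step 2: The random instance.** A *generator* is an average $\frac1h\sum_{j=1}^hz(G_j)$, where the columns of $G_1,\dots,G_h\in\mathcal G$ span a space of dimension at least $h$. Let $C$ be the convex hull of the generators. Since $a<h$, the $G_j$ cannot all be equal, so every generator has norm less than $1$.

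Let $G^*$ be uniform in $\mathcal G$, and let $z^*=z(G^*)$. Independently, draw $L=p^{3a^2+2}$ independent matrices $H_i$, each the difference of two independent uniform elements of $\mathcal G$. Discard a generator if, for some $i$, we have $H_i^TG_j=0$ for all $j$. Let $K_1$ be the convex hull of $z^*$ and the remaining generators, and let $K_2$ be the unit sphere. Then $K_1\cap K_2=\{z^*\}$.

Let $\mathcal E$ be the event that every $G\in\mathcal G$ satisfies $H_i^TG=0$ for some $i$. For fixed $G$, the map $H\mapsto H^TG$ takes at most $(qp^2)^{a^2}\le p^{3a^2}$ values on $\mathcal G$. Two independent uniform elements thus have the same image with probability at least $p^{-3a^2}$. Therefore
$$\Pr[\mathcal E\text{ fails}]\le p^{qa}e^{-p^2}<1/100.$$

**Step 3: Valid halfspaces.** Let $\eta_0=p^{-72}$. We list two kinds of halfspaces containing $K_1$.

For each scope $I$, take an $\eta_0$-net of the unit vectors supported on $I$. For each $w$ in the net, list
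$$\{x:\langle w,x\rangle\le\max_G\langle w,z(G)\rangle\}.\tag{5.2}$$
There are at most $2n(3/\eta_0)^{6a}\le p^{440a}$ of these.

Next, $\|H_i^TG\|_F^2=\langle H_iH_i^T,GG^T\rangle$. So there is a linear function $\phi_i$ with $\phi_i(z(G))=\|H_i^TG\|_F^2$ and with norm at most $p^3\sqrt t\,\|H_i\|_F^2\le p^{6.5}$. Its values at the points $z(G)$ are nonnegative integers. Hence $\phi_i\ge1/h$ at every remaining generator.

For a block $B$ belonging to an entry of $G$, and a value $v\in\{1,\dots,p\}$, let
$$\psi_{B,v}(x)=1-\sqrt t\,\langle x_B,u(v)\rangle.$$
At $z(G)$, this function is $0$ if the entry equals $v$, and is at least $p^{-6}/2$ otherwise. For each $i$, each such $B$, and each $v$ different from the corresponding entry of $G^*$, list
$$\{x:\phi_i(x)+\psi_{B,v}(x)\ge p^{-7}\}.\tag{5.3}$$
These halfspaces contain $z^*$ and the remaining generators. There are at most $Lqap\le p^{3a^2+4}$ of them. The functions $\phi_i+\psi_{B,v}$ are $p^7$-Lipschitz.

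**Claim 1:** Suppose $\mathcal E$ holds and $\eta_0\le\eta\le\theta$. If $1-\eta\le\|x\|\le1$ and $x$ is within $\eta$ of every listed halfspace, then $\|x-z^*\|\le p^2\sqrt\eta$.

Fix a scope $I$. By (5.2), we have $\langle w,x\rangle\le\max_G\langle w,z(G)\rangle+3\eta$ for every unit vector $w$ supported on $I$. So $x_I$ is within $3\eta$ of a convex combination $y=\sum_G\lambda_Gz(G)_I$.

In $\mathbb B$, squared norms differ by at most twice the distance. Since blocks are scopes, it follows that $\|x_B\|^2\le\rho_B^2+6\eta$ for every block $B$. Using $\sum_B\rho_B^2=1$ and $\|x\|^2\ge1-2\eta$, we get $\|x_I\|^2\ge\rho_I^2-(6n+2)\eta$. Hence
$$\sum_G\lambda_G\|z(G)_I-y\|^2=\rho_I^2-\|y\|^2\le(6n+8)\eta\le9n\eta.$$
Thus $x_I$ is within $4\sqrt{n\eta}$ of some $z(G)_I$, where $G$ may depend on $I$.

Now $4\sqrt{n\eta}\le4p^{-16.5}$ is less than half the distance between distinct codes. So the block of each entry determines a unique integer. The integers read from the blocks of $G$ form a matrix $G\in\mathcal G$. By the larger scopes, the other integers are the entries of $GG^T$. Therefore
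$$\|x-z(G)\|\le4n\sqrt\eta\le p^2\sqrt\eta\le p^{-15}.$$

Suppose $G\ne G^*$. By $\mathcal E$, one of the functions in (5.3) vanishes at $z(G)$, so its value at $x$ is at most $p^{-8}$. The hypothesis makes this value at least $p^{-7}-p^7\eta>p^{-8}$. This contradiction proves Claim 1.

**Step 4: The certificate.** Assume $\mathcal E$. Take the pair $(0,2)$, which projects the origin onto the sphere. For each listed halfspace, add the pair given by Proposition 2.4 with margin $p^{-73}$.

A point $x\in\mathbb B$ that violates (2.1) for all these pairs satisfies Claim 1 with $\eta=\eta_0$. So $f(x)\le\|x-z^*\|\le p^{-34}=\theta$. We obtain a certificate of size at most
$$1+p^{440a}+p^{3a^2+4}\le p^{441a^2}.$$
Claim 1 with $\eta=\theta$ also shows that every $\theta$-solution is within $p^{-15}$ of $z^*$.

**Step 5: Projections rarely reveal the instance.**

**Claim 2:** For each fixed $c$, we have $P_{K_1}(c)=P_C(c)$ with probability at least $1-(n+2)Ls$.

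Let $y=P_C(c)$. By Carathéodory's theorem, $y$ is a convex combination of $n+1$ generators. Condition on the subtracted matrix in each $H_i$ and apply (5.1). This shows that a fixed generator is discarded with probability at most $Ls$. So $y\in K_1$ with probability at least $1-(n+1)Ls$.

The convex set $O=\{x:\langle c-y,x-y\rangle>0\}$ misses $C$. The columns of all the matrices $G$ with $z(G)\in O$ must therefore span a space of dimension less than $h$. Otherwise, $h$ of these points, with repetitions allowed, would average to a generator in $O$. By (5.1), $z^*\in O$ with probability at most $s$.

If $y\in K_1$ and $z^*\notin O$, then $K_1\cap O=\emptyset$, so $y=P_{K_1}(c)$. This proves Claim 2.

Fix the random bits of the algorithm, and fix a nearest point to the origin on the sphere. Run the algorithm on $(C,K_2)$. Its queries in this run do not depend on the random instance. By Claim 2 and $7a\le q/4$, the run on $(K_1,K_2)$ differs from it with probability at most
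$$p^{aq/4}(n+2)Ls\le\frac{n+2}{p^2}\,p^{7a^2-aq/4}\le\frac2p.$$
The output of the run on $(C,K_2)$ is within $p^{-15}$ of at most one point $z(G)$, and a declaration of infeasibility is wrong for $(K_1,K_2)$. So the probability that $\mathcal E$ holds and the algorithm succeeds is at most $2/p+p^{-qa}<1/100$.

Averaging over the random bits and conditioning on $\mathcal E$ gives the required instance. ∎

*Proof of Theorem 5.1.* Let $p=\lfloor\mu^{1/441}\rfloor$, so that $p\ge n$ and $\ln p\ge(\ln\mu)/882$. Let $q$ be the largest even integer with $4q^2\le n$. Then $q\ge28$ and $q\ge\sqrt n/4$. The number $k=\ln N/\ln\mu$ lies in $[1,n]$. Set
$$a=\min\big\{\lfloor\sqrt k\rfloor,\lfloor q/28\rfloor\big\}\ge\sqrt k/224.$$
We have $p^{441a^2}\le\mu^k=N$, $p^{-73}\ge\epsilon$ and $p^{-34}\ge2\epsilon$. Proposition 5.2 applies, and
$$\ln p^{aq/4}\ge c_0\sqrt{kn}\,\ln\mu=c_0\sqrt{n\,\ln\mu\,\ln N}$$
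for an absolute constant $c_0>0$. ∎

In the range of (1.3), we have $\mu=1/\epsilon$ and $\ln N\le\sqrt{n\ln(1/\epsilon)\ln N}$. The polynomial factors in (3.3) are then absorbed in the exponent. Theorems 3.4 and 5.1 together prove (1.3).

**Remark 5.3.** (The hard instances are locally regular) A polytope and a sphere are both super-regular. Since the generators have norm less than $1$, there is $\kappa>0$ with $d(y,K_2)\ge\kappa\|y-z^*\|$ for all $y\in K_1$. This gives $d(x,K)\le(1+2/\kappa)f(x)$ for all $x$. So the instances satisfy the hypotheses for fast local convergence in [Pan15, Section 5].

## 6. Conclusion

The balls revealed by projections lead to a global method for arbitrary closed sets. Its number of projections is subexponential in the dimension whenever a certificate of polynomial size and inverse polynomial margin exists. In the range of (1.3), no method improves the exponent by more than a constant factor.

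We have not determined the complexity when $N$ is much smaller than every fixed power of $1/\epsilon$. For large $n$ and $N\ge n^{441}$, our bounds for two sets in that regime are $N^{\Omega(\sqrt n)}$ and $N^{O(n)}\ln^2(1/\epsilon)$. We leave open whether $N^{O(\sqrt n)}$ projections suffice there, up to a power of $\ln(1/\epsilon)$.
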